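# ORACLE PROPERTIES OF THE L₁-REGULARIZED SOFT DECISION TREE VIA PROJECTION OF THE PILOT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In nonlinear regression, variables can be selected by an adaptive penalty on the empirical norms of the partial derivatives. The main theorem of Wang [2019] says that this estimator keeps the relevant variables and is pointwise asymptotically normal. We give a short proof in the setting of the original argument: a smooth, correctly specified model of fixed dimension with nonsingular information. We compare the estimator with a projection of the unpenalized fit. One inequality then gives the rate, the negligibility of the irrelevant derivatives and, by Pythagoras, the limit law. For least-squares soft decision trees, we obtain exact selection and the oracle limit at all adaptive Lasso tuning rates. For general approximators and the tree likelihood at those rates, our normality result requires either a flatness condition, or a nondegeneracy condition with an upper bound on the tuning. Our exact selection result requires flatness. An example shows that neither conclusion holds unconditionally.

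## 1 Introduction and Motivation

An estimator has the oracle properties if it finds the relevant variables and is asymptotically as accurate as if they had been known. Wang [2019] needs such an estimator for nonlinear regression in order to separate confounders from sources of treatment heterogeneity. The main theorem of that paper is stated as its Proposition 1 for a general approximator and as its Result 4 for soft decision trees.

A linear case shows the idea of our proof. Up to a constant, the least-squares criterion is a squared distance $|\theta-\hat\theta|^2$ from the unpenalized estimator. Let $K$ be the subspace on which the irrelevant coefficients vanish, and let $\Pi$ be the orthogonal projection onto it. Then

$$|\theta-\hat\theta|^2=|\theta-\Pi\hat\theta|^2+|\Pi\hat\theta-\hat\theta|^2,\qquad \theta\in K.$$

So a point that is nearly in $K$, and fits nearly as well as $\Pi\hat\theta$, must be close to $\Pi\hat\theta$. The penalized estimator has both properties because its criterion is no larger than that of $\Pi\hat\theta$. It therefore inherits the normal limit of $\Pi\hat\theta$.

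This reasoning does not need the penalty to be convex or differentiable. That suits the derivative penalty, which in general is neither.

## 2 Related Work

Oracle properties were established by Fan and Li [2001] for SCAD and by Zou [2006] for the adaptive Lasso. Fan and Li give separate arguments for the rate, the zeros and the limit of the penalized score equation. Zou uses convexity and epi-convergence, followed by the Karush–Kuhn–Tucker conditions.

The derivative penalty is due to Rosasco et al. [2013]. Yang et al. [2016] and Manage et al. [2026] prove selection consistency for other derivative-based kernel estimators. Dinh and Ho [2020] prove it for analytic networks without identifiability, but they penalize input weights and do not derive a limit law.

The only earlier argument we know for the present estimator is Appendix 3 of Wang [2019], which follows Zou. It derives limit laws for the pilot norms, expands the penalty in three cases, forms a limiting criterion that takes infinite values, passes to minimizers, and finally studies a first-order condition. The passage to minimizers is left unjustified there, since the criterion is not convex.

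Several of our ingredients are known. Comparing an estimator with the minimizer of a quadratic approximation is a classical device [Pakes and Pollard, 1989; van der Vaart, 1998, Theorem 5.23]. Wang and Leng [2007] and Quaini and Trojani [2022] build penalized estimators from a quadratic centered at a pilot. Our last step, which produces exact zeros, is the sparsity argument of Fan and Li in the comparison form used by Dinh and Ho.

Our contribution is to obtain the rate and the limit law for the derivative penalty from the single inequality (7) below. No limiting criterion, argmin theorem or penalized first-order condition is needed. The proof uses only Taylor's formula and the elementary limit theorems of probability.

Section 3 defines the estimator and Section 4 states the results. Section 5 gives the example. The proofs are in the appendices.

## 3 Nonlinear Regression with a Derivative Penalty

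### 3.1 Model and Estimator

We observe $n$ independent copies of $(X,Y)$, where

$$Y=g(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad X\in\mathbb R^P.$$

The approximator represents $g$, that is, $g=f_{\theta_0}$ for an interior point $\theta_0$ of $\Theta\subset\mathbb R^d$. Both $P$ and $d$ are fixed. Write $\partial_p=\partial/\partial x_p$ and $\|h\|_n^2=n^{-1}\sum_i h(X_i)^2$, and put $N_p(\theta)=\|\partial_pf_\theta\|_n$.

Let $L_n$ be the average squared error or the average negative log-likelihood. The pilot $\hat\theta$ minimizes $L_n$ over $\Theta$. The penalized estimator $\tilde\theta$ minimizes

$$Q_n(\theta)=L_n(\theta)+\sum_{p=1}^P a_pN_p(\theta),\qquad a_p=\frac{\lambda_n}{N_p(\hat\theta)^\gamma},\qquad \lambda_n,\gamma>0. \tag{1}$$

Any measurable minimizers may be used. We set $1/0=\infty$ and $\infty\cdot0=0$. The relevant and selected sets are

$$A=\{p:E[\partial_pg(X)^2]>0\},\qquad \tilde A=\{p:N_p(\tilde\theta)>0\}.$$

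### 3.2 Assumptions

Wang's statement leaves the regularity and tuning conditions implicit. We make them explicit.

- **A1 (regular loss).**
  - (i) Every random sequence in $\Theta$ with $L_n(\theta_n)\le L_n(\theta_0)+o_P(1)$ converges in probability to $\theta_0$.
  - (ii) Near $\theta_0$, $L_n$ is $C^2$, and its Hessian converges uniformly in probability to a continuous nonrandom limit. The value $H$ of this limit at $\theta_0$ is positive definite.
  - (iii) $\sqrt n\,\nabla L_n(\theta_0)\Rightarrow N(0,\Omega)$, with $\Omega$ positive definite.
- **A2 (smooth approximator).** On a ball around $\theta_0$, $f_\theta(x)$ is differentiable in $\theta$ and each $\partial_pf_\theta(x)$ is $C^2$ in $\theta$. The latter function and its first two $\theta$-derivatives are bounded by some $M(x)$ with $EM(X)^2<\infty$.
- **A3 (tuning).** $\sqrt n\,\lambda_n\to0$ and $n^{(1+\gamma)/2}\lambda_n\to\infty$.

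A1(ii) and A1(iii) justify Wang's expansion (56)–(59), and A2 controls the remainder omitted in Wang's (60). A3 gives the rates of Wang's (61), rescaled from a summed loss to an average.

A1(i) is identifiability. Wang handles label switching by identifying the parameter locally. If $\Theta$ is accordingly a small closed ball around $\theta_0$, then (i) follows from (ii), (iii) and Taylor's formula.

## 4 Variable Selection by Projection

### 4.1 Oracle Properties for a General Approximator

Let $b_p(x)=\nabla_\theta\partial_pf_{\theta_0}(x)$ and $J(x)=\nabla_\theta f_{\theta_0}(x)$. The directions that keep the irrelevant derivatives at zero to first order form the subspace

$$K=\{u\in\mathbb R^d:\ b_p(X)^Tu=0\text{ a.s. for all }p\notin A\}.$$

Let the columns of $U$ be a basis of $K$, and put

$$G=U(U^THU)^{-1}U^T,\qquad \Pi=GH,\qquad \Sigma=G\Omega G,$$

with $G=0$ if $K=\{0\}$. Then $\Pi$ is the orthogonal projection onto $K$ for the inner product $u^THv$. The matrix $\Sigma$ is the sandwich covariance of the model restricted to $\theta_0+K$. For a likelihood with $\Omega=H$, it is the restricted inverse information $G$.

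We use one of two conditions.

- **(F) Flatness.** For $\theta\in\theta_0+K$ near $\theta_0$, we have $\partial_pf_\theta\equiv0$ for all $p\notin A$.
- **(N) Nondegeneracy.** For each $p\notin A$, $b_p(X)$ is not almost surely zero. Also, $n^{\gamma/2}\lambda_n\to0$.

The first half of (N) says that $\sqrt nN_p(\hat\theta)$ has a nondegenerate limit, which Wang's argument takes for granted. The second half follows from A3 when $\gamma\le1$. When $\gamma>1$ it is compatible with A3, for instance with $\lambda_n=n^{-\gamma/2-1/4}$.

**Proposition 1.** *Assume A1–A3.*

1. *The relevant variables are kept: $\Pr(A\subseteq\tilde A)\to1$.*
2. *If (F) or (N) holds, then $N_p(\tilde\theta)=o_P(n^{-1/2})$ for $p\notin A$, and for every $x$,*
$$\sqrt n\,\big(f_{\tilde\theta}(x)-g(x)\big)\Rightarrow N\big(0,J(x)^T\Sigma J(x)\big).$$
3. *If (F) holds, then $\Pr(\tilde A=A)\to1$.*

Parts 1 and 2 contain the two conclusions displayed in Wang's theorem. Part 3 is the exact selection required by that paper's definition of the oracle properties.

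**Remark.** Wang's statement does not itself restrict $\lambda_n$. Read that way, its two displayed conclusions hold for every approximator satisfying A1 and A2, and every $\gamma>0$, provided $\lambda_n>0$ decays fast enough. The covariance is then that of the unpenalized fit. Conditions (F) and (N) are used only in the range A3, where the penalty has a real effect.

Proposition 1 and the Remark are proved in Appendix 1.

### 4.2 Oracle Properties of the Soft Decision Tree

A soft decision tree [Jordan and Jacobs, 1994] is a fixed binary tree with a logistic gate at each internal node. Gate $j$ sends $x$ left with probability $1/(1+e^{-t_j})$, where $t_j=w_{j0}+\sum_pw_{jp}x_p$. The prediction is

$$f_\theta(x)=\sum_s\alpha_s(x)\mu_s,$$

where $\alpha_s(x)$ is the probability of reaching leaf $s$ and $\mu_s$ is its mean. The likelihood is that of the Gaussian mixture with weights $\alpha_s(x)$, and in that case $\theta$ also contains the leaf variances. Write $h_j=\partial f_\theta/\partial w_{j0}$.

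**Result 1.** *Consider a soft decision tree satisfying A1 and A3, where $X$ has finite fourth moments and $E\varepsilon^2<\infty$.*

1. *For squared error, all three conclusions of Proposition 1 hold. Moreover, $\theta_0+K$ is the set of parameters whose gates use only variables in $A$, so $\Sigma$ is the oracle covariance.*
2. *The same holds for the likelihood if the functions $h_j$ at $\theta_0$ are linearly independent in $L^2(P_X)$.*
3. *Without that independence, conclusions 1 and 2 of Proposition 1 still hold for the likelihood if $n^{\gamma/2}\lambda_n\to0$ and the true leaf means are not all equal. The condition on the means follows from A1 when the leaves have a common variance.*

A common variance is what Wang assumes when passing between the two losses. The proof is in Appendix 2.

## 5 An Example Without Flatness

For an arbitrary approximator, A1–A3 alone imply neither exact selection nor normality.

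**Result 2.** *Let $X$ and $\varepsilon$ be independent standard normal variables, and let $g=0$. Use squared error on a small closed ball around $\theta_0=0$, with*

$$f_\theta(x)=\theta_1+\theta_2x+\tfrac12\theta_1^2x^2 .$$

*Then A1 and A2 hold, and $A=\emptyset$.*

1. *If A3 holds and $n^{\gamma/2}\lambda_n\to0$, then $\Pr(\tilde A=A)\to0$.*
2. *If $\gamma=2$ and $\lambda_n=1/n$, then A3 holds, but $\sqrt n f_{\tilde\theta}(0)$ has a non-normal limit.*

The proof is in Appendix 3.

## 6 Conclusions

Under the conditions of Proposition 1(2), the derivative-penalized estimator is a projection of its own pilot up to $o_P(n^{-1/2})$, and this gives its normal limit. Flatness upgrades negligible derivatives to exact zeros, and it is automatic for regular least-squares trees.

As in the original argument, the model and its true parameter are fixed. We make no claim about growing trees or singular information. Nor do we claim uniformity in $\theta_0$, which already fails for the adaptive Lasso [Pötscher and Schneider, 2009].

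## Appendix 1: Proof for Proposition 1

Translate so that $\theta_0=0$. Write

$$|u|^2=u^THu,\quad u^\perp=u-\Pi u,\quad \hat u=\sqrt n\,\hat\theta,\quad \tilde u=\sqrt n\,\tilde\theta,\quad R=\sum_{p\notin A}N_p .$$

**The penalty.** There are constants $c,C>0$ such that, with probability tending to one, for all $\theta,\theta'$ in a fixed small ball around $0$,

$$|N_p(\theta)-N_p(\theta')|\le C|\theta-\theta'|,\qquad R(\Pi\theta)\le C|\theta|^2, \tag{2}$$

$$c|\theta^\perp|\le R(\theta)+R(\Pi\theta). \tag{3}$$

Indeed, $\|M\|_n$ converges to a constant, so (2) follows from Taylor's formula and the definitions of $A$ and $K$. For (3), Taylor's formula gives

$$\|\partial_pf_\theta-\partial_pf_{\Pi\theta}-b_p^T\theta^\perp\|_n\le C|\theta|\,|\theta^\perp|.$$

The quadratic form $\sum_{p\notin A}\|b_p^Tu\|_n^2$ converges to one with kernel $K$, so $\sum_{p\notin A}\|b_p^T\theta^\perp\|_n\ge2c|\theta^\perp|$ for some $c>0$. The triangle inequality now gives (3) when $PC|\theta|\le c$.

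**The pilot and the weights.** By A1(i), $\hat\theta\to_P0$, so $\nabla L_n(\hat\theta)=0$ with probability tending to one. Expanding $\nabla L_n$ at $0$ gives $\hat u\Rightarrow Z\sim N(0,H^{-1}\Omega H^{-1})$. Expanding $L_n$ at $\hat\theta$ gives

$$2\{L_n(\theta_n)-L_n(\hat\theta)\}=(1+o_P(1))\,|\theta_n-\hat\theta|^2\quad\text{whenever }\theta_n\to_P0. \tag{4}$$

By (2), $N_p(\hat\theta)$ has a positive limit for $p\in A$ and is $O_P(n^{-1/2})$ for $p\notin A$. Put $a=\min(1,\min_{p\notin A}a_p)$. Then A3 gives

$$\sqrt n\sum_{p\in A}a_p\to_P0,\qquad \sqrt n\,a\to_P\infty. \tag{5}$$

Hence $L_n(\tilde\theta)\le Q_n(0)=L_n(0)+o_P(1)$, and $\tilde\theta\to_P0$. By (2) again, $N_p(\tilde\theta)$ has a positive limit for $p\in A$. This proves part 1.

**The comparison.** Under either condition, the projected pilot pays almost nothing for the irrelevant variables:

$$\sum_{p\notin A}a_pN_p(\Pi\hat\theta)=o_P(1/n). \tag{6}$$

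Under (F), the sum is zero with probability tending to one. Under (N), for $p\notin A$,

$$\sqrt nN_p(\hat\theta)=\|b_p^T\hat u\|_n+o_P(1)\Rightarrow(Z^TE[b_pb_p^T]Z)^{1/2}.$$

The limit is almost surely positive because $Z$ has a density. Thus $a_p=O_P(n^{\gamma/2}\lambda_n)=o_P(1)$, and (2) gives (6).

Now take $Q_n(\tilde\theta)\le Q_n(\Pi\hat\theta)$, subtract $L_n(\hat\theta)$ and multiply by $2n$. Apply (4) to the losses, (2) and (5) to the penalties in $A$, and (6) to the remaining penalties at $\Pi\hat\theta$. We obtain

$$\boxed{(1+o_P(1))\,|\tilde u-\hat u|^2+2na\,R(\tilde\theta)\ \le\ |\hat u^\perp|^2+o_P(1)\big(1+|\tilde u-\Pi\hat u|\big).} \tag{7}$$

This inequality has three consequences.

- The left side grows quadratically in $\tilde u$ and the right side at most linearly. So $\tilde u=O_P(1)$, and the right side is $|\hat u^\perp|^2+o_P(1)$.
- Hence $naR(\tilde\theta)=O_P(1)$, and (5) gives $R(\tilde\theta)=o_P(n^{-1/2})$. By (2) and (3), $\tilde u^\perp=o_P(1)$.
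- By Pythagoras, $|\tilde u-\hat u|^2=|\Pi\tilde u-\Pi\hat u|^2+|\hat u^\perp|^2+o_P(1)$. So (7) forces $\Pi\tilde u-\Pi\hat u=o_P(1)$.

Therefore $\tilde u=\Pi\hat u+o_P(1)\Rightarrow\Pi Z\sim N(0,\Sigma)$. The delta method completes part 2.

**Exact zeros.** Under (F), $R(\Pi\tilde\theta)=0$ with probability tending to one. The segment from $\tilde\theta$ to $\Pi\tilde\theta$ lies within $O_P(n^{-1/2})$ of $\hat\theta$, so $\nabla L_n=O_P(n^{-1/2})$ uniformly on it. The inequality $Q_n(\tilde\theta)\le Q_n(\Pi\tilde\theta)$, together with (2), (3) and (5), gives

$$ac\,|\tilde\theta^\perp|\le aR(\tilde\theta)\le O_P(n^{-1/2})\,|\tilde\theta^\perp|.$$

Since $\sqrt n\,a\to_P\infty$, we have $\tilde\theta^\perp=0$, and hence $R(\tilde\theta)=0$, with probability tending to one. This proves part 3. ∎

**Proof of the Remark.** The penalty at $\hat\theta$ is $\lambda_n$ times a finite random variable that does not depend on $\lambda_n$. It is therefore $o_P(1/n)$ if $\lambda_n$ decays fast enough. Then $L_n(\tilde\theta)\le L_n(\hat\theta)+o_P(1/n)$, so A1(i) and (4) give $\tilde u=\hat u+o_P(1)$. The relevant variables are kept by (2), and normality follows by the delta method. ∎

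## Appendix 2: Proof for Result 1

All derivatives of the logistic function are bounded, so A2 holds with $M(x)$ a multiple of $1+x^Tx$. The input enters only through the $t_j$, so the chain rule gives

$$\partial_pf_\theta=\sum_jw_{jp}h_j,\qquad \frac{\partial f_\theta}{\partial w_{jp}}=x_ph_j. \tag{8}$$

**Parts 1 and 2.** For squared error, $H=2E[J(X)J(X)^T]$, and the $h_j$ at $\theta_0$ are coordinates of $J$. They are thus linearly independent by A1. In part 2 this independence is assumed.

Let $p\notin A$. Since $\partial_pg(X)=0$ almost surely, the first identity in (8) shows that every $w_{jp}$ is zero at $\theta_0$. Differentiating that identity at $\theta_0$ then gives $b_p^Tu=\sum_ju_{jp}h_j$, where $u_{jp}$ is the $w_{jp}$-coordinate of $u$. By independence again,

$$\theta_0+K=\{\theta:\ w_{jp}=0\text{ for all }j\text{ and all }p\notin A\}.$$

So (F) holds, and Proposition 1 applies.

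**Part 3.** Choose a lowest gate $j$ whose descendant leaves do not all have the same true mean. Its two subtrees predict distinct constants, so $h_j$ vanishes nowhere. By (8), two coordinates of $b_p$ are $\partial_ph_j$ and $h_j+x_p\partial_ph_j$. These cannot both vanish, so (N) holds and Proposition 1 applies.

Finally, if all leaves had the same mean and variance, changing the gates would not change the likelihood. Then $H$ would be singular, contrary to A1. ∎

## Appendix 3: Proof for Result 2

The model is polynomial and all moments are finite. So A1 and A2 hold, with $H=2I$, $\Omega=4I$, $Z\sim N(0,I)$ and $b_1=(0,1)^T$. If $\bar X$ and $s_n^2$ are the empirical mean and variance, then

$$N_1(\theta)^2=(\theta_2+\theta_1^2\bar X)^2+\theta_1^4s_n^2. \tag{9}$$

**Part 1.** Condition (N) holds, so Proposition 1 at $x=0$ gives $\tilde u_1\Rightarrow N(0,1)$. With probability tending to one, $\tilde\theta_1\ne0$, and then $N_1(\tilde\theta)>0$ by (9).

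**Part 2.** Here $a_1=\hat u_2^{-2}+o_P(1)$, so both $a_1$ and $1/a_1$ are $O_P(1)$. As in Appendix 1, $\tilde\theta\to_P0$. From $Q_n(\tilde\theta)\le Q_n(0)$ and (4), both $\tilde u$ and $nN_1(\tilde\theta)$ are $O_P(1)$. By (9), $\tilde u_2=o_P(1)$ and $nN_1(\tilde\theta)\ge\tilde u_1^2+o_P(1)$.

Put $t=\hat u_1/(1+a_1)$. Comparing $\tilde\theta$ with $(t/\sqrt n,0)$ gives

$$(\tilde u_1-\hat u_1)^2+a_1\tilde u_1^2\le(t-\hat u_1)^2+a_1t^2+o_P(1),$$

that is, $(1+a_1)(\tilde u_1-t)^2=o_P(1)$. Hence

$$\sqrt n\,f_{\tilde\theta}(0)=\tilde u_1\Rightarrow Z_1W,\qquad W=\frac{Z_2^2}{1+Z_2^2}.$$

The limit has kurtosis $3EW^4/(EW^2)^2>3$, so it is not normal. ∎
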